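# Solving the Min-Max Problem of Non-smooth Submodular-Concave Functions with Additive Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to solve a min-max problem whose objective is submodular in a subset of $n$ elements and concave, Lipschitz and possibly non-smooth in $m$ continuous variables. Farzin et al. (2026) reach duality gap $\epsilon$ with $O(nm^2\epsilon^{-2})$ values. We show that
$$\tilde O\big(n\min\{n,\epsilon^{-2}\}+m\min\{m,\epsilon^{-2}\}\big)$$
values suffice, with high probability. This is the sum of the best published bounds for the two players' separate problems. For $n\le m$ it is optimal, up to logarithmic factors, at every accuracy. We also give an always-correct method that uses $O((n+m)^2\log(1/\epsilon))$ values in expectation. As in the earlier work, the minimiser returns a random set. We prove that asking for a single set makes the problem exponentially hard, even when a saddle point exists.

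## 1. Introduction

This paper concerns the mixed-integer problem
$$\max_{y\in\mathcal Y}\ \min_{S\subset[n]} f(S,y),\tag{1}$$
where $\mathcal Y\subset\mathbb R^m$ is convex and compact with diameter at most $D_y$. The function $f$ is submodular in $S$, with values differing by at most $M$ for fixed $y$. It is concave and $L_y$-Lipschitz in $y$, and it is accessible only through its values. The task is to find a distribution over sets and a point of $\mathcal Y$ whose duality gap is at most $\epsilon$.

Farzin et al. (2026, Thm. 3.2) solve this problem by an extragradient method on the Lovász extension $f^L$, with Gaussian smoothing in $y$. Their count of $O(nm^2\epsilon^{-2})$ queries treats the radius of the feasible set as a constant. That radius is at least $\sqrt n/2$ and enters squared. Li et al. (2026) discuss mixed equilibria of the same games. General convex-concave methods also apply to $f^L$, including two-point methods (Dvinskikh et al., 2022) and cutting planes (Jiang et al., 2020). However, a value of $f^L$ costs about $n$ queries, and a finite-difference gradient in $y$ costs about $nm$.

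The one-player problems are better understood. Put
$$N_x=\min\{n,\lceil M^2/\epsilon^2\rceil\},\qquad N_y=\min\{m,\lceil L_y^2D_y^2/\epsilon^2\rceil\}.\tag{2}$$
The best published bound we know for submodular minimisation is $\tilde O(nN_x)$ (Lee et al., 2015; Axelrod et al., 2020; see also Ene & Nguyen, 2026). Concave maximisation takes $\tilde O(mN_y)$ values (Protasov, 1996; Shamir, 2017), and this is nearly optimal (Kerger, 2026; Zhang et al., 2026). Nesting the two solvers requires about $N_y$ submodular minimisations.

We prove that $\tilde O(nN_x+mN_y)$ queries suffice for (1). The table compares the counts for $n=m=d$ and $M=L_y=D_y=1$, omitting logarithms. Its second, third and fourth rows are our own accounting of the methods just mentioned.

| Method | Queries |
|---|---|
| Farzin et al. (2026) | $d^4\epsilon^{-2}$ |
| Two-point method on $f^L$ | $d^3\epsilon^{-2}$ |
| Cutting planes on $f^L$ | $d^3$ |
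| Nested solvers | $d\min\{d,\epsilon^{-2}\}^2$ |
| **Theorem 3.5** | $d\min\{d,\epsilon^{-2}\}$ |
| Lower bound (Theorem 3.7) | $d\min\{d,\epsilon^{-2}\}$ |

The main idea is to let a level $v$ decide which player moves. If some level set $S$ of the current $x$ has $f(S,y)<v$, the maximiser moves using the single function $f(S,\cdot)$. Otherwise $f^L(x,y)\ge v$ and the minimiser moves. Thus $f^L$ is never differentiated in $y$, and each player makes essentially only as many moves as its own problem requires. The switch is in the spirit of Polyak's (1967) method for constrained minimisation. Fomin & Gasnikov (2026) also avoid accurate inner solves, in a first-order setting with one smooth, strongly convex block.

*Outline:* Section 2 fixes the model. Section 3 contains the algorithms and the upper and lower bounds, and Section 4 lists open questions. The proofs are in Appendix A.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\chi_S$ for the indicator vector of $S$, and $t_+=\max\{t,0\}$. Inclusions need not be strict. The norm $\|\cdot\|$ and the projection $\mathrm{Proj}$ are Euclidean. The notation $\tilde O$ hides powers of logarithms of the dimensions, of $(M+L_yD_y)/\epsilon$ and of the inverse failure probability.

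## 2. Preliminaries

### 2.1 Submodular-Concave Functions and the Lovász Extension

A set function $\bar f$ is submodular if $\bar f(S)+\bar f(T)\ge \bar f(S\cap T)+\bar f(S\cup T)$ for all $S,T$. The following is assumed throughout.

**Assumption 2.1.** The known set $\mathcal Y$ is non-empty, convex and compact, with diameter at most $D_y$. The function $f:2^{[n]}\times\mathbb R^m\to\mathbb R$ is submodular in $S$, and concave and $L_y$-Lipschitz in $y$. Moreover, $|f(S,y)-f(T,y)|\le M$ for all $S,T$ and all $y\in\mathcal Y$. The constants $M,L_y,D_y>0$ are known.

A query returns one exact value $f(S,y)$. We count queries only, and make no claim about arithmetic cost. Fix $y_0\in\mathcal Y$ and put
$$c_0=f(\emptyset,y_0),\qquad V=M+L_yD_y .$$
Every value $f(S,y)$ with $y\in\mathcal Y$ lies in $[c_0-V,c_0+V]$.

For $x\in[0,1]^n$, let $S_\tau(x)=\{i:x(i)>\tau\}$. The Lovász extension is $f^L(x,y)=E_\tau[f(S_\tau(x),y)]$, with $\tau$ uniform on $[0,1]$. Sorting $x$ in decreasing order gives the *chain of $x$*, $\emptyset=B_0\subset\dots\subset B_n=[n]$, which contains every $S_\tau(x)$. Let $g(x,y)\in\mathbb R^n$ have the entry $f(B_j,y)-f(B_{j-1},y)$ at the element of $B_j\setminus B_{j-1}$.

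We use the following standard facts (Lovász, 1983; Hazan & Kale, 2012). The function $f^L(\cdot,y)$ is convex, has subgradient $g(x,y)$ at $x$, agrees with $f(\cdot,y)$ at the vertices, and has the same minimum. The function $f^L(x,\cdot)$ is concave, being an average of concave functions.

### 2.2 Min-Max Problems and Saddle Points

**Definition 2.2.** Let $\zeta(x)=\max_{y\in\mathcal Y}f^L(x,y)$ and $\phi(y)=\min_{S}f(S,y)$. The duality gap of $(x,y)\in[0,1]^n\times\mathcal Y$ is
$$D^L(x,y)=\zeta(x)-\phi(y).$$
A pair $(S,y)$ is a *pure* $\epsilon$-saddle point if $D^L(\chi_S,y)\le\epsilon$, and a pure saddle point if this holds with $\epsilon=0$.

The gap $D^L(x,y)$ equals the quantity $D_\tau(S_\tau(x),y)$ bounded by Farzin et al. (2026, Thm. 3.2). We do not assume that a pure saddle point exists.

### 2.3 Accuracy Certificates

We use two classical methods in the certificate form of Nemirovski et al. (2010). A *rule* on a convex compact set $\mathcal K\subset\mathbb R^d$ proposes a point $z_k\in\mathcal K$ and then receives an arbitrary vector $a_k$, for $k=1,\dots,K$.

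**Lemma 2.3.** Let $\eta>0$. In each case below there is a deterministic rule that ends by producing weights $\lambda_k\ge0$, summing to one, with
$$\sum_{k=1}^K\lambda_k\langle a_k,z-z_k\rangle\le\eta\qquad\text{for all }z\in\mathcal K.\tag{3}$$

(i) $\mathcal K$ has diameter at most $\Delta$, $\|a_k\|\le G$, and $K=\lceil G^2\Delta^2/\eta^2\rceil$.

(ii) $\langle a_k,z-z'\rangle\le W$ for all $z,z'\in\mathcal K$, and $K=\lceil 3d\ln(2+W/\eta)\rceil$.

## 3. Main Results

We first describe one oracle for each player. We then treat high accuracy, arbitrary accuracy and lower bounds in turn.

### 3.1 Zeroth-order Framework

The maximiser's oracle is a self-checking variant of the randomised finite differences of Lee et al. (2018).

**Lemma 3.1.** Given $S$, $y\in\mathcal Y$ and $\eta>0$, one can compute, with at most $4m+2$ queries in expectation, a vector $q$ that always satisfies $\|q\|\le2L_y$ and
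$$f(S,y')\le f(S,y)+\langle q,y'-y\rangle+\eta\qquad\text{for all }y'\in\mathcal Y.\tag{4}$$

The minimiser's oracle searches over intervals of the chain, as in Chakrabarty et al. (2017) and Axelrod et al. (2020). Their data structures are tied to one fixed set function, while ours changes with $y$. We therefore test intervals with random subsets, an idea from Feige et al. (2011), and remove the bias by geometric resampling (Neu & Bartók, 2013).

**Lemma 3.2.** For every $(x,y)\in[0,1]^n\times\mathcal Y$ we have $\|g(x,y)\|_1\le2M$. One can draw a vector $\hat g$ with
$$E[\hat g]=g(x,y),\qquad E\|\hat g\|^2\le6M^2,$$
using at most $\kappa=7H(\lceil4\ln(2H)\rceil+2)$ queries in expectation, where $H=\lceil\log_2n\rceil+1$.

### 3.2 High-Accuracy Setting

Our first algorithm treats the level as one more variable of a cutting-plane method.

> **Algorithm 1** (lifted cutting planes)
>
> Set $\eta=\epsilon/4$. Run rule (ii) with $W=4V$ on $\mathcal K=[0,1]^n\times\mathcal Y\times[c_0-V,c_0+V]$. At the proposal $z_k=(x_k,y_k,v_k)$:
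>
> 1. Query $f(\cdot,y_k)$ on the chain of $x_k$.
> 2. *($y$-step)* If a chain set $S_k$ has $f(S_k,y_k)<v_k$, obtain $q_k$ from Lemma 3.1 for $(S_k,y_k,\eta)$ and set $a_k=(0,q_k,-1)$.
> 3. *($x$-step)* Otherwise set $a_k=(-g(x_k,y_k),0,1)$.
>
> Return $\bar x$, the $\lambda$-weighted mean of $\chi_{S_k}$ over the $y$-steps, and $\bar y$, the $\lambda$-weighted mean of $y_k$ over the $x$-steps. A mean with zero total weight is replaced by any feasible point.

**Theorem 3.3.** Algorithm 1 always returns a pair with $D^L(\bar x,\bar y)\le\epsilon$. Its expected number of queries is at most
$$1+(n+4m+3)\big\lceil3(n+m+1)\ln(2+16V/\epsilon)\big\rceil .$$

### 3.3 Arbitrary-Accuracy Setting

To let each player use the method that suits its own parameters, we fix the level and run two separate procedures. For a tolerance $\gamma>0$, put
$$K_y=\min\big\{\lceil16L_y^2D_y^2/\gamma^2\rceil,\ \lceil3m\ln(2+4L_yD_y/\gamma)\rceil\big\}.$$
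The point $y$ is generated by whichever rule of Lemma 2.3 attains this minimum, with $\eta=\gamma/2$, $G=2L_y$ and $W=2L_yD_y$. The point $x$ is generated in one of two modes, each with a step limit $K_x$ and a query budget $Q$.

- *Exact mode.* Use rule (ii) on $[0,1]^n$ with $\eta=\gamma$ and $W=2M$. Put
$$K_x=\lceil3n\ln(2+2M/\gamma)\rceil,\qquad Q=(n+1)(K_x+K_y)+(4m+2)K_y .$$
- *Sampled mode.* Start at the centre of the cube. Put
$$K_x=\Big\lceil\frac{1024\,nM^2}{\gamma^2}+\frac{8MK_y}{\gamma}\Big\rceil,\quad h=\sqrt{\frac{n}{24M^2K_x}},\quad Q=(\kappa+1)K_x+(4m+3)K_y .$$

> **Algorithm 2** (level test on $\mathcal Y$ at level $v$)
>
> Repeat the following, and abort if more than $4Q$ queries would be made.
>
> 1. Query $f(\cdot,y)$ on the whole chain of $x$ (exact mode), or at $S_\tau(x)$ for a fresh uniform $\tau$ (sampled mode).
> 2. *($y$-step)* If a queried set $S$ has $f(S,y)<v$, obtain $q$ from Lemma 3.1 for $(S,y,\gamma/2)$ and pass it to the rule for $y$. Leave $x$ unchanged.
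> 3. *($x$-step)* Otherwise pass $-g(x,y)$ to the rule for $x$ (exact mode), or draw $\hat g$ by Lemma 3.2 and set $x\leftarrow\mathrm{Proj}_{[0,1]^n}(x-h\hat g)$ (sampled mode). Leave $y$ unchanged.
> 4. After $K_y$ $y$-steps, return $\bar x=\sum_k\lambda_k\chi_{S_k}$, summed over those steps.
> 5. After $K_x$ $x$-steps, return $\bar y=\sum_k\lambda_ky_k$, summed over those steps. In sampled mode these weights are $1/K_x$.

**Proposition 3.4.** In either mode, any $\bar x$ returned by Algorithm 2 satisfies $\zeta(\bar x)\le v+\gamma$. With probability at least $1/2$, the algorithm returns either an $\bar x$, or a $\bar y$ with $\phi(\bar y)\ge v-\gamma$.

Repeating the test and bisecting on $v$ gives the main theorem.

**Theorem 3.5.** Let Assumption 2.1 hold, let $\epsilon>0$ and $\delta\in(0,1)$, and put $R=\lceil\log_2(2+4V/\epsilon)\rceil$. There is a randomised algorithm that returns $(\bar x,\bar y)\in[0,1]^n\times\mathcal Y$ such that, with probability at least $1-\delta$,
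$$\max_{y\in\mathcal Y}E_\tau[f(S_\tau(\bar x),y)]-\min_{S\subset[n]}f(S,\bar y)\le\epsilon .$$
On every run, its number of queries is at most
$$C\kappa R^2\ln^2(2R/\delta)\left(n\min\Big\{n,\Big\lceil\frac{M^2}{\epsilon^2}\Big\rceil\Big\}+m\min\Big\{m,\Big\lceil\frac{L_y^2D_y^2}{\epsilon^2}\Big\rceil\Big\}\right),$$
where $C$ is an absolute constant and $\kappa=O(\log n\log\log n)$ is as in Lemma 3.2.

**Remark 3.6 (Comparison).** The gap never exceeds $2V$. Accuracy $\epsilon/2$ and $\delta\le\epsilon/(4V)$ therefore give expected gap at most $\epsilon$, which is the guarantee of Farzin et al. (2026).

Written out, their query count is at least $24n(n+D_y^2)(L_0^2+m^2L_y^2)\epsilon^{-2}$. Here $D_y$ is the exact diameter and $L_0$ is their bound on $\|g\|$, so one may take $M\le\sqrt nL_0$. Their count thus exceeds $(nM^2+nm^2L_y^2D_y^2)\epsilon^{-2}$. For $\epsilon\le\min\{M,L_yD_y\}$, ours is $\tilde O((nM^2+mL_y^2D_y^2)\epsilon^{-2})$. For every $\epsilon$, it is also $\tilde O(n^2+m^2)$.

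### 3.4 Lower Bounds

Since the upper bound is additive, one-player lower bounds can match it. The next statement transfers the bound of Zhang et al. (2026) and a construction of Chakrabarty et al. (2022) to our model.

**Theorem 3.7.** There are absolute constants $c>0$ and $m_0$ with the following property. Let $n\ge2$, $m\ge m_0$ and $\epsilon\le c\min\{M,L_yD_y\}$, and let $\mathcal Y$ be a ball of diameter $D_y$. Any randomised algorithm that achieves $D^L\le\epsilon$ with probability at least $1/2$ on every instance makes at least $c\,(n+mN_y/\log N_y)$ queries in the worst case.

Hence Theorem 3.5 is optimal up to logarithms whenever $nN_x=O(n+mN_y)$. This covers every such $\epsilon$ when $n\le m$ and $M\le L_yD_y$. It also covers all dimensions when $M/\epsilon$ is bounded.

Farzin et al. (2026) motivate their work by pure saddle points, whose existence they assume. The next result shows that the expectation over $\tau$ cannot be removed, even under that assumption. The proof uses the hidden-partition technique of Svitkina & Fleischer (2011) and Feige et al. (2011).

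**Proposition 3.8.** Let $n$ be even, $\mathcal Y=[0,1]\times[-1,1]$, $M=2$ and $L_y=1$, and let $\epsilon<1/16$. Suppose an algorithm finds a pure $\epsilon$-saddle point with probability at least $1/2$ whenever a pure saddle point exists. Then it makes at least $\frac12e^{n/32}-1$ queries in the worst case.

## 4. Conclusions and Future Work

Up to logarithms, a submodular-concave game can be solved within the sum of the best published query bounds for its two one-player problems. The maximiser's term is optimal. We have not shown that the minimiser's term is optimal when it dominates and $M/\epsilon$ is large; that question contains the query complexity of submodular minimisation. Other open directions are noisy values, the arithmetic cost of the cutting-plane steps, and online versions of the level test.

## A. Proofs of the Lemmas, Propositions and Theorems

**Proof of Lemma 2.3.** (i) Let $z_{k+1}=\mathrm{Proj}_{\mathcal K}(z_k+ha_k)$. Expanding $\|z_{k+1}-z\|^2\le\|z_k+ha_k-z\|^2$ and summing gives
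$$\sum_k\langle a_k,z-z_k\rangle\le\frac{\|z_1-z\|^2}{2h}+\frac h2\sum_k\|a_k\|^2.\tag{5}$$
Take $h=\eta/G^2$ and $\lambda_k=1/K$.

(ii) Volumes and centroids are taken in the affine hull of $\mathcal K$. Let $\mathcal K_1=\mathcal K$, let $z_k$ be the centroid of $\mathcal K_k$, and put $\mathcal K_{k+1}=\{z\in\mathcal K_k:\langle a_k,z-z_k\rangle\ge0\}$. If some $\langle a_k,\cdot\rangle$ is constant on $\mathcal K$, put all the weight on that $k$.

Otherwise we use Grünbaum's (1960) theorem: each side of a hyperplane through the centroid of a convex body contains at least a $1/e$ fraction of its volume. With $\alpha=(2+W/\eta)^{-1}$, and since $(1-1/e)^3<1/e$, we get $\mathrm{vol}\,\mathcal K_{K+1}<\alpha^d\,\mathrm{vol}\,\mathcal K$.

Suppose some $z^*\in\mathcal K$ had $\langle a_k,z^*-z_k\rangle>\eta$ for every $k$. Since $\alpha W\le\eta$, the set $(1-\alpha)z^*+\alpha\mathcal K$ would lie in $\mathcal K_{K+1}$. Its volume is at least $\alpha^d\,\mathrm{vol}\,\mathcal K$, a contradiction. Hence $\max_z\min_k\langle a_k,z-z_k\rangle\le\eta$, and the minimax theorem supplies the weights. ∎

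**Proof of Lemma 3.1.** Write $\varphi=f(S,\cdot)$ and set
$$\rho=\frac{\eta}{4L_y\sqrt m},\qquad\beta=\min\Big\{L_y,\frac\eta{2D_y}\Big\},\qquad\mu=\frac{\beta\rho}{2mL_y}.$$
Draw $u$ uniformly from $[-\rho,\rho]^m$ and put $w=y+u$. With $2m+1$ queries, compute
$$q_j=\frac{\varphi(w+\mu e_j)-\varphi(w)}\mu,\qquad q_j^-=\frac{\varphi(w)-\varphi(w-\mu e_j)}\mu .$$
Return $q$ if $\sum_j(q_j^--q_j)\le\beta$. Otherwise draw again.

Let $q^*$ be a supergradient of $\varphi$ at $w$. Then $\|q^*\|\le L_y$ and $q_j\le q_j^*\le q_j^-$. On acceptance, $\|q-q^*\|\le\beta$, so $\|q\|\le2L_y$. Moreover,
$$\varphi(y')\le\varphi(w)+\langle q^*,y'-w\rangle\le\varphi(y)+2L_y\|u\|+\langle q,y'-y\rangle+\beta D_y .$$
Both error terms are at most $\eta/2$, which proves (4).

To bound the number of draws, fix all coordinates of $u$ except $u_j$ and write $q_j=\psi(u_j)$. Then $q_j^-=\psi(u_j-\mu)$ and $|\psi|\le L_y$. Therefore
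$$E[q_j^--q_j]=\frac1{2\rho}\Big(\int_{-\rho-\mu}^{-\rho}\psi-\int_{\rho-\mu}^{\rho}\psi\Big)\le\frac{L_y\mu}\rho=\frac\beta{2m}.$$
By Markov's inequality, each draw is accepted with probability at least $1/2$. ∎

**Proof of Lemma 3.2.** Relabel the elements so that $B_j=[j]$, and write $\bar f=f(\cdot,y)$ and $g=g(x,y)$. For an interval $I\subset[n]$, let $P_I$ be the set of elements preceding $I$. For $A\subset I$, define
$$\omega_I(A)=2\bar f(P_I\cup A)-\bar f(P_I)-\bar f(P_I\cup I),\qquad\omega_I^*=\max_{A\subset I}\omega_I(A).$$
Since $\omega_I(\emptyset)=-\omega_I(I)$, we have $\omega_I^*\ge0$ and $\omega^*_{\{i\}}=|g_i|$.

*Step 1: every family of disjoint intervals satisfies*
$$\sum_I\omega_I^*\le2M.\tag{6}$$
By adding intervals, we may assume that $I_1,\dots,I_r$ partition $[n]$ from left to right. Let $A_j$ attain $\omega_{I_j}^*$, and put $U_j=A_1\cup\dots\cup A_j$ and $U_0=\emptyset$. As $U_{j-1}\subset P_{I_j}$, submodularity gives
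$$\bar f(P_{I_j}\cup A_j)-\bar f(P_{I_j})\le\bar f(U_j)-\bar f(U_{j-1}).$$
Telescoping yields $\sum_j\omega^*_{I_j}\le2\bar f(U_r)-\bar f(\emptyset)-\bar f([n])\le2M$. Applied to singletons, (6) gives $\|g\|_1\le2M$.

*Step 2: if $i\in I$ and $A\subset I$ is uniformly random, then*
$$\Pr[\omega_I(A)\ge|g_i|]\ge1/4.\tag{7}$$
Let $T\subset I\setminus\{i\}$, and let $T'$ be its complement in $I\setminus\{i\}$. Submodularity gives
$$\omega_I(T\cup\{i\})+\omega_I(T'\cup\{i\})\ge2\big[\bar f(P_I\cup\{i\})-\bar f(P_I)\big]\ge2g_i,$$
$$\omega_I(T)+\omega_I(T')\ge2\big[\bar f(P_I\cup (I\setminus\{i\}))-\bar f(P_I\cup I)\big]\ge-2g_i .$$
So one of these four sets has $\omega_I\ge|g_i|$. Choosing $T$ uniformly, and then one of the four sets uniformly, produces a uniform subset of $I$. This proves (7).

*Step 3: the estimator.* Repeated halving of $[n]$ gives a binary tree of intervals, with at most $H$ levels and singleton leaves. Draw $\theta$ uniformly from $(0,M]$ and put $s=\lceil4\ln(2H)\rceil$. A *test* of $I$ draws $s$ fresh uniform subsets of $I$, and passes if one of them has $\omega_I\ge\theta$. It costs $s+2$ queries.

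Test the root, and test the children of every node that passes. Call $i$ *found* if the leaf $\{i\}$ is reached and passes; that test also reveals $g_i$. For each found $i$, repeatedly retest the whole path from the root to $\{i\}$, until all its nodes pass in the same repetition. Let $r_i$ be the number of repetitions, and let $r_i=0$ if $i$ is not found. Output
$$\hat g_i=M\,\mathrm{sign}(g_i)\,r_i .$$

Condition on $\theta$. If $|g_i|<\theta$, then $i$ is never found. If $|g_i|\ge\theta$, then by (7) each node on its path fails with probability at most $(3/4)^s\le1/(2H)$. So $i$ is found with some probability $p_i\ge1/2$. When it is found, $r_i$ is geometric with the same parameter $p_i$. Hence, for $|g_i|\ge\theta$,
$$E[r_i\mid\theta]=1,\qquad E[r_i^2\mid\theta]=(2-p_i)/p_i\le3 .$$
Since $|g_i|\le M$, we have $\Pr[\theta\le|g_i|]=|g_i|/M$. It follows that $E[\hat g]=g$ and $E\|\hat g\|^2\le3M\|g\|_1\le6M^2$.

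A node $I$ can pass only if $\theta\le\omega_I^*$. By (6), at most two nodes per level pass in expectation, so the search uses at most $1+4H$ tests in expectation. The retests add at most $H\sum_iE[r_i]\le2H$. The total is at most $7H$ tests, that is, $\kappa$ queries. ∎

**Proof of Theorem 3.3.** By Lemmas 3.1 and 3.2, each $\langle a_k,\cdot\rangle$ varies over $\mathcal K$ by at most $\max\{2M,2L_yD_y\}+2V\le4V$. Thus Lemma 2.3(ii) applies.

Let $z=(x,y,v)\in\mathcal K$. In an $x$-step all chain values are at least $v_k$, so $f^L(x_k,y_k)\ge v_k$. The subgradient inequality gives
$$\langle a_k,z-z_k\rangle\ge f^L(x_k,y_k)-f^L(x,y_k)+v-v_k\ge v-f^L(x,y_k).$$
In a $y$-step, (4) gives
$$\langle a_k,z-z_k\rangle\ge f(S_k,y)-f(S_k,y_k)-\eta-v+v_k\ge f(S_k,y)-v-\eta .$$
Let $p$ be the total weight of the $x$-steps. Insert these two bounds in (3), and use that $f^L$ is convex-concave, to obtain
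$$p\,\big(v-f^L(x,\bar y)\big)+(1-p)\big(f^L(\bar x,y)-v\big)\le2\eta .$$
Choose $x$ to minimise $f^L(\cdot,\bar y)$ and $y$ to maximise $f^L(\bar x,\cdot)$. Choose $v=(\zeta(\bar x)+\phi(\bar y))/2$, which lies in $[c_0-V,c_0+V]$. Whatever $p$ is, the left side then equals $D^L(\bar x,\bar y)/2$. Hence $D^L(\bar x,\bar y)\le4\eta=\epsilon$.

Each step costs at most $(n+1)+(4m+2)$ queries in expectation, and $c_0$ costs one more. ∎

**Proof of Proposition 3.4.** We first analyse the algorithm without the abort. If $\bar x$ is returned, then convexity, (4) and (3) give, for all $y\in\mathcal Y$,
$$f^L(\bar x,y)\le\sum_k\lambda_kf(S_k,y)\le\sum_k\lambda_k\big[f(S_k,y_k)+\langle q_k,y-y_k\rangle\big]+\frac\gamma2\le v+\gamma .$$

*Exact mode.* Every $x$-step has $f^L(x_k,y_k)\ge v$. If $\bar y$ is returned, then for all $x$,
$$f^L(x,\bar y)\ge\sum_k\lambda_k\big[f^L(x_k,y_k)+\langle g(x_k,y_k),x-x_k\rangle\big]\ge v-\gamma .$$

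*Sampled mode.* Number all rounds by $t\le K_x+K_y$, and let $(x_t,y_t)$ be the state at the start of round $t$. Write $g_t=g(x_t,y_t)$. Let $J_t$ indicate that round $t$ is an $x$-step. Let $\pi_t$ be the conditional probability, given the past, that it is a $y$-step. Set $J_t=\pi_t=0$ after termination. There are at most $K_y$ $y$-steps, so
$$E\sum_t\pi_t\le K_y.\tag{8}$$

If $J_t=1$, some set has value at least $v$ at $y_t$, so every set has value at least $v-M$. The level set has value below $v$ with probability $\pi_t$, and hence $f^L(x_t,y_t)\ge v-M\pi_t$. On the event $\mathcal E$ that $\bar y$ is returned, it follows that for all $x$,
$$K_x\big(v-f^L(x,\bar y)\big)\le M\sum_t\pi_t+\sum_tJ_t\langle g_t,x_t-x\rangle.\tag{9}$$

Put $\xi_t=J_t(g_t-\hat g_t)$. Every point of the cube is within $\sqrt n/2$ of the centre $x_1$. By (5), the last sum in (9) is therefore at most
$$Z=\frac n{8h}+\frac h2\sum_tJ_t\|\hat g_t\|^2+\Big|\sum_t\langle\xi_t,x_t-x_1\rangle\Big|+\frac{\sqrt n}2\Big\|\sum_t\xi_t\Big\|,$$
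which is non-negative and independent of $x$.

The vector $\hat g_t$ is drawn with fresh randomness after $J_t$ is known. So the $\xi_t$ are martingale differences, and
$$\sum_tE\|\xi_t\|^2\le\sum_tE\big[J_t\|\hat g_t\|^2\big]\le6M^2K_x .$$
Orthogonality of martingale differences and the choice of $h$ give
$$E[Z]\le\frac n{8h}+3hM^2K_x+M\sqrt{6nK_x}=\frac32M\sqrt{6nK_x}\le4M\sqrt{nK_x}.$$
Maximising (9) over $x$ and using (8), we obtain
$$E\big[\mathbf 1_{\mathcal E}\,(v-\phi(\bar y))_+\big]\le\frac{MK_y}{K_x}+4M\sqrt{\frac n{K_x}}\le\frac\gamma8+\frac\gamma8 .$$
Thus a $\bar y$ with $\phi(\bar y)<v-\gamma$ is returned with probability at most $1/4$.

In both modes the expected number of queries is at most $Q$, by Lemmas 3.1 and 3.2. The abort therefore occurs with probability at most $1/4$, and a union bound finishes the proof. ∎

**Proof of Theorem 3.5.** Set $\gamma=\epsilon/10$. Use exact mode if $N_x=n$, and sampled mode otherwise. Let $b$ be the least positive integer with $(b+1)2^{-b}\le\delta/R$, so that $b=O(\ln(2R/\delta))$.

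*Amplification.* A *stage* at level $v$ makes up to $b$ attempts, each an independent run of Algorithm 2.

- If an attempt aborts, the next one begins.
- If it returns $\bar x$, the stage outputs $\bar x$ and ends.
- If it returns $\bar y$, we run Algorithm 2 another $b$ times, with $\{\bar y\}$ in place of $\mathcal Y$ and at level $v-3\gamma$. If none of these checks returns an $\bar x$, the stage outputs $\bar y$ and ends. Otherwise the next attempt begins.

Assumption 2.1 holds for $\{\bar y\}$ with the same constants, so Proposition 3.4 applies to the checks. A check that returns an $\bar x$ proves $\phi(\bar y)\le v-2\gamma$. Hence a point with $\phi(\bar y)\ge v-\gamma$ is never rejected, and the stage ends without output with probability at most $2^{-b}$.

If $\phi(\bar y)<v-4\gamma$, each check returns an $\bar x$ with probability at least $1/2$. Such a point is accepted with probability at most $2^{-b}$. So, except with probability $(b+1)2^{-b}\le\delta/R$, the stage outputs
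$$\text{either }\bar x\text{ with }\zeta(\bar x)\le v+\gamma,\qquad\text{or }\bar y\text{ with }\phi(\bar y)\ge v-4\gamma .$$

*Bisection.* Start from $\bar x=0$, $\bar y=y_0$ and $[v_-,v_+]=[c_0-V,c_0+V]$. Run $R$ stages, each at the midpoint $v$ of the current interval. An output $\bar x$ replaces the stored $\bar x$ and sets $v_+=v$. An output $\bar y$ replaces the stored $\bar y$ and sets $v_-=v$. A stage without output changes nothing.

With probability at least $1-\delta$ all stages succeed. In that case $\zeta(\bar x)\le v_++\gamma$ and $\phi(\bar y)\ge v_--4\gamma$ hold throughout, and at the end
$$D^L(\bar x,\bar y)\le2V\cdot2^{-R}+5\gamma\le\epsilon .$$

*Query count.* At most $1+4Rb(b+1)Q$ queries are made. It remains to show that $Q=O(\kappa R(nN_x+mN_y))$. We use $K_y=O(RN_y)$ and $N_y\le m$.

In exact mode, $Q=O(R(n^2+nN_y+mN_y))$. Here $n^2=nN_x$, and the mixed term satisfies
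$$nN_y\le n^2+N_y^2\le nN_x+mN_y .$$
In sampled mode, $M^2/\epsilon^2\le N_x$, so $K_x=O(nN_x+RN_y\sqrt{N_x})$. The mixed term satisfies
$$N_y\sqrt{N_x}\le N_x+N_y^2\le nN_x+mN_y .$$
The bound on $Q$ follows in both modes. ∎

**Proof of Theorem 3.7.** We use Theorem 6 of Zhang et al. (2026), together with their hard family, which is defined in their equation (4). There are absolute constants $c',\epsilon_0>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $\epsilon'\le\epsilon_0$. Consider the functions $\psi(y)=\max_i\langle a_i,y\rangle$ with $\|a_i\|\le2$. Finding an $\epsilon'$-minimiser over the unit ball of $\mathbb R^m$, with probability at least $1/2$, requires at least $c'mk/\log k$ exact values in that ball, where $k=\min\{m,\epsilon'^{-2}\}$.

These functions are positively homogeneous, so queries outside the ball can be simulated inside it. Centre $\mathcal Y$ at the origin and take $f(S,y)=-\frac{L_y}2\psi(y)$. A pair with gap at most $\epsilon$ gives an $\epsilon'$-minimiser $2\bar y/D_y$, with $\epsilon'=4\epsilon/(L_yD_y)$. This proves the bound $\Omega(mN_y/\log N_y)$.

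For the other term, choose $U\subset[n]$ uniformly at random and put
$$f(S,y)=\tfrac M2\big(\mathbf 1[S\not\subset U]+\mathbf 1[U\not\subset S]\big).$$
Both indicators are submodular, and $\phi\equiv0$. With empty maxima read as zero,
$$f^L(x,y)=\tfrac M2\Big(\max_{i\notin U}x(i)+\max_{i\in U}(1-x(i))\Big).$$
A gap below $M/4$ therefore forces $S_{1/2}(\bar x)=U$. Each query has three possible answers. Once its random seed is fixed, an algorithm with $N$ queries has at most $3^N$ outputs. Success probability $1/2$ thus requires $3^N\ge2^{n-1}$. The larger of the two lower bounds is at least half their sum. ∎

**Proof of Proposition 3.8.** For $U\subset[n]$ with $|U|=n/2$, define
$$u(S)=\frac{|S|}n-\frac12,\qquad t_U(S)=\frac{|S\cap U|-|S\setminus U|}n,$$
$$c_U(S)=\frac1{16}-u(S)^2-\Big(t_U(S)-\frac14\Big)_+^2 .$$
For two distinct elements, the mixed second difference of $-u^2$ is $-2/n^2$. That of the last term is at most $2/n^2$ in absolute value, because $t\mapsto(t-\frac14)_+^2$ has a $2$-Lipschitz derivative. Hence $c_U$ is submodular. Also $-\frac14\le c_U\le\frac1{16}$. Put
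$$f_U(S,y)=\min\{y_1c_U(S),\,y_1/16\}+y_2u(S).$$
The minimum equals $y_1c_U(S)$ for $y_1\ge0$, and $y_1/16$ otherwise. So $f_U$ satisfies Assumption 2.1 with $M=2$ and $L_y=1$.

Since $c_U(U)=u(U)=0$, we have $f_U(U,y)=f_U(S,0)=0$ for all $S$ and all $y\in\mathcal Y$. Thus $(U,0)$ is a pure saddle point, and $\phi\le0$ on $\mathcal Y$. If $t_U(S)\le\frac14$, then
$$\zeta(\chi_S)\ge\tfrac1{16}-u(S)^2+|u(S)|\ge\tfrac1{16}.$$
A successful algorithm must therefore output a set with $t_U(S)>\frac14$.

Let $U$ be uniformly random. For any fixed $S$, Hoeffding's (1963) inequality for sampling without replacement gives $\Pr[t_U(S)>\frac14]\le e^{-n/32}$.

Fix the seed of an algorithm with $N$ queries. Run it on the function obtained by deleting the last term of $c_U$, which does not depend on $U$. This run involves at most $N+1$ sets, counting the output. With probability at least $1-(N+1)e^{-n/32}$, all of them have $t_U\le\frac14$. In that case the run on $f_U$ is identical and fails. Hence $(N+1)e^{-n/32}\ge\frac12$. ∎
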